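# The Maximum Number of Shards for Pooled Predictive Distributions in Hierarchical Models with Flexible Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumbaca, Misra and Rossi estimate a hierarchical model by splitting $N$ units into $S$ shards of size $n$, pooling the shards' predictive distributions, and using the pool as the prior for each unit. This article determines how accurate such a pool can be when each worker may return any probability distribution. Suppose that the heterogeneity density is periodic on $[0,1]^d$, $\alpha$-Hölder, and bounded above and below, and that the unit-level likelihood is ill-posed of degree $a>0$. With $b=2a+d$, the full-data minimax rate in total variation is attainable if and only if $S=O(N^{2\alpha/(2\alpha+b)})$, even if workers choose their own weights. For fixed weights we find the order of the minimax error for every $n$ and $S$, and give an algorithm that attains it. For periodic additive noise we also find the sharp constant in the highest frequency at which a pool can be locally unbiased. In the hierarchical logit model with mixture-of-normals heterogeneity and at least two independent tasks per unit, every fixed-weight pool has worst-case squared prediction error at least $c/n$, whatever $S$ is. When the covariates take finitely many values, one shard already achieves this order.

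Keywords: distributed inference, hierarchical model, minimax lower bound, nonnegative estimation

## 1 Introduction

A firm that sets prices or promotions customer by customer needs a posterior distribution for each customer's parameters. Each customer supplies few observations, so these posteriors depend heavily on the estimated distribution of the parameters across customers. With millions of customers, it is attractive to spread that estimation over many machines.

Bumbaca, Misra and Rossi (2017, 2020), hereafter BMR, give a simple way to do so. Each worker fits the model to its own shard and returns draws from its posterior predictive distribution for the unit-level parameter. The master shuffles the draws together, and the resulting mixture is the prior in a second, unit-level stage. Common parameters are never matched across shards. This makes the method especially appealing for flexible heterogeneity distributions, such as mixtures of normals. BMR's bound on the number of shards, however, is derived for a regular finite-dimensional model.

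We ask how many shards this design can support when heterogeneity is flexible. Workers may use any prior, tempering or bias correction, and unlimited computation. We retain only the requirement that the master mixes probability distributions.

That requirement is costly. A fine feature of the heterogeneity distribution leaves a weak trace in one shard. If the feature is to appear at full strength in an average, each worker must amplify the trace, and with it the noise. A signed estimator can do this freely. A probability distribution can do it only by putting large mass in rare places, and its total mass is one. We turn this observation into three results.

First, for smooth periodic densities and likelihoods of finite degree of ill-posedness (defined in Section 3.1), we find the minimax error of a pool for every shard size and number of shards. Up to a threshold in $S$, pooling loses nothing in rate. Beyond it, further shards help only logarithmically, and eventually they do not help at all.

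Second, for periodic additive noise we locate the limit of unbiasedness with its exact constant. A pool can be locally unbiased for $M$ Fourier coefficients until the pointwise variance of the linear unbiased estimator from one shard reaches $(2+o(1))\log M$.

Third, we treat the hierarchical logit model used by BMR. Over mixtures of normals, with at least two independent tasks per unit and finitely many covariate values, a fixed-weight pool of any size improves on the worst-case prediction error of one shard by at most a constant factor. A version with logarithmic factors holds for smooth densities on a box, for infinitely many shard sizes.

Section 2 reviews earlier work. Section 3 presents the model, the algorithm and the limits of pooling. Section 4 covers the logit model, and Section 5 concludes. Formal statements and proofs are in the Appendix.

## 2 Related Literature

Scott et al. (2016) and Neiswanger et al. (2014) combine shard-level draws of the common parameters so as to approximate a product of subposteriors. BMR instead mix predictive distributions. They propose the rule $S_{max}\approx C_0NR\epsilon_{max}^2$, where $R$ is the number of MCMC draws and $\epsilon_{max}^2$ bounds the expected squared error. Our lower bounds hold for every $R$, so longer chains cannot compensate for small shards in the settings studied here.

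Several authors study particular averaging methods in nonparametric problems. Zhang et al. (2015) show that undersmoothed kernel ridge estimators can be averaged without loss of rate, and Shang and Cheng (2017) find limits on the number of machines for smoothing splines. The closest Bayesian analysis is that of Szabó and van Zanten (2019). In the white noise model they show that naive averaging of local posteriors is suboptimal, and that adjusting the prior or likelihood restores the optimal rate. Their parameter has no sign constraint. We show that for a latent distribution no local adjustment restores the rate beyond a threshold, which we identify. The full-data rates are classical (Carroll and Hall, 1988; Fan, 1991).

The conflict between nonnegativity and unbiasedness is familiar for variance components (LaMotte, 1973), and our result for normal mixtures is a quantitative instance of it. Jacob and Thiery (2015) prove that general nonnegative unbiased estimators do not exist, using a coupling that replaces a small fraction of the inputs. Our coupling of shards is in the same spirit. The product in our algorithm is a fixed-length version of the Poisson estimator that they review. Raskhodnikova et al. (2021) compare sampling with learning under privacy constraints, and Cui and Liu (2025) reduce the bias of conditional samplers. To our knowledge, the minimax error of a pool has not been determined before.

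We borrow two further devices. Replacing a distribution by a nearby one with a nearly constant likelihood ratio is standard in differential privacy (Dwork et al., 2010). The constant $2$ in our second result is the critical value of the random energy model (Derrida, 1981), and we reach it by the truncated second moment method used in signal detection (Ingster and Suslina, 2003).

## 3 The Proposed Algorithm and Its Optimality

### 3.1 The Model

Let $y_i$ collect all data on unit $i$, including covariates. Independently for $i=1,\dots,N$,

$$y_i\sim p(y_i\mid\beta_i),\qquad \beta_i\sim g,\qquad \beta_i\in B=[0,1]^d. \tag{3.1}$$

The common parameter is the density $g$. For fixed $\alpha,L>0$, it belongs to the class $\mathcal G$ of periodic densities with $1/2\le g\le2$ and Hölder norm $\|g-1\|_{C^\alpha}\le L$.

Let $\nu$ be the law of $y$ when $\beta$ is uniform. We take $p(y\mid\beta)$ to be a density with respect to $\nu$ and write $Au(y)=\int p(y\mid\beta)u(\beta)\,d\beta$, with the same notation for measures. Thus $A1=1$ and $1/2\le Ag\le2$. We write $\|\cdot\|_1$ for the total variation norm and $Q(f)=\int f\,dQ$. Positive constants $c,C$ may change from line to line and never depend on $n$, $S$ or the rule.

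The likelihood has *degree* $a>0$ if it satisfies two conditions.

**(I)** There is a linear map $\Psi$ from real trigonometric polynomials to functions of $y$ with $\Psi1=1$ and $\mathbb E[\Psi u(y)\mid\beta]=u(\beta)$. If $u$ has degree at most $K\ge1$ in each coordinate, then
$$\|\Psi u\|_{L^2(\nu)}\le CK^a\|u\|_2,\qquad \|\Psi u\|_\infty\le CK^{a+d/2}\|u\|_2 .$$

**(II)** There is a smooth $\chi\ne0$, compactly supported in $(0,1)^d$, with $\int\chi=0$ and $|\chi|\le1$. Whenever $x+[0,h]^d\subset[1/4,3/4]^d$, the function $\chi_{x,h}=\chi((\cdot-x)/h)$ satisfies
$$\|A\chi_{x,h}\|_{L^2(\nu)}\le Ch^{a+d/2},\qquad \|A\chi_{x,h}\|_\infty\le Ch^a .$$

We put $b=2a+d$. The conditions hold in the following examples (Appendix: Theorem 3).

*Additive noise.* Here $y=\beta+e \bmod 1$. The noise density is bounded away from zero and has Fourier coefficients $|\varphi_m|\asymp(1+|m|)^{-a}$. Wrapped Laplace noise with $d=1$ has $a=2$.

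*Willingness to pay.* Here $d=1$. A customer sees a uniform random price $x\in[0,1]$, and we observe $x$ and the purchase indicator $z=1\{\beta>x\}$. The degree is $a=1$.

### 3.2 Pooled Rules

The units are divided, independently of their data, into shards $Y_1,\dots,Y_S$ of size $n=N/S$. A *pooled rule* is

$$Q=\sum_s w_sQ_s, \tag{3.2}$$

where the weights $w_s\ge0$ are fixed and sum to one, and $Q_s$ is a probability measure on the parameter space computed from $Y_s$. Workers may use random numbers, including shared ones, that are independent of the data. BMR's estimator $(SR)^{-1}\sum_s\sum_r p(\beta\mid\theta_s^r)$ is a pooled rule for every prior and every $R$.

A *self-weighted rule* also lets each worker decide how many draws to contribute. It has the form $Q=\sum_s\mu_s/\sum_s\mu_s(B)$, where $\mu_s$ is a finite, nonzero, nonnegative measure computed from $Y_s$.

### 3.3 Maximum Number of Shards

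Define

$$\rho=Sn^{-2\alpha/b},\qquad \Lambda=\min\{\log(e\rho),\log(en)\},\qquad r(n,S)=\begin{cases}N^{-\alpha/(2\alpha+b)}&\rho\le1,\\ (n\Lambda)^{-\alpha/b}&\rho>1.\end{cases} \tag{3.3}$$

Our main result (Appendix: Theorems 1 and 2) is that, for a likelihood of degree $a$ and all $n,S\ge1$,

$$\inf_{\text{pooled }Q}\ \sup_{g\in\mathcal G}\ \mathbb E\|Q-g\|_1\ \asymp\ r(n,S). \tag{3.4}$$

The case $S=1$ gives the full-data rate $N^{-\alpha/(2\alpha+b)}$. For $\rho>1$, the ratio of $r$ to that rate is $\rho^{\alpha/(2\alpha+b)}\Lambda^{-\alpha/b}$, which tends to infinity with $\rho$. The full-data rate is therefore attainable if and only if

$$S=O\big(N^{2\alpha/(2\alpha+b)}\big). \tag{3.5}$$

The same threshold holds for self-weighted rules. For a Lipschitz willingness-to-pay density it is $N^{2/5}$.

For an error tolerance $N^{-\alpha/(2\alpha+b)}\le\epsilon_{max}\le1/2$, the largest $S$ with $r(N/S,S)\le\epsilon_{max}$ is, ignoring rounding,

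$$S_{max}\asymp N\epsilon_{max}^{b/\alpha}\,\min\big\{\log(eN\epsilon_{max}^{2+b/\alpha}),\ \log(1/\epsilon_{max})\big\}. \tag{3.6}$$

BMR measure error against the single-machine posterior predictive distribution. If that distribution attains the full-data rate on $\mathcal G$, the triangle inequality shows that (3.4) also holds for this comparison once $\rho$ exceeds a constant.

### 3.4 Stage One

The algorithm that attains (3.4) estimates low frequencies linearly. At higher frequencies a linear estimator is too noisy to stay positive, so we replace it by a positive product with almost the same mean. The algorithm takes the place of the shard-level posterior computation and requires $\alpha$ to be known.

Let $V_K$ be the tensor-product de la Vallée Poussin kernel. It is an even trigonometric polynomial of degree at most $2K$, with integral one and Fourier coefficients in $[0,1]$. It satisfies $\|V_K*g-g\|_\infty\le CK^{-\alpha}$ on $\mathcal G$ (DeVore and Lorentz, 1993). Put $\psi_{K,\beta}=\Psi[V_K(\beta-\cdot)]$ and, for a small constant $\kappa\in(0,1]$,

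$$K=\begin{cases}\lfloor N^{1/(2\alpha+b)}\rfloor&\rho\le1,\\ \lfloor(\kappa n\Lambda)^{1/b}\rfloor&\rho>1,\end{cases}\qquad K_0=\min\{K,\lfloor(n/\log^2n)^{1/b}\rfloor\}.$$

**Algorithm $\mathcal A$.** Each worker, holding $y_1,\dots,y_n$, does the following.

1. Compute $\hat g(\beta)=n^{-1}\sum_i\psi_{K_0,\beta}(y_i)$.
2. Compute $W(\beta)=\prod_i\big(1+\tfrac8n(\psi_{K,\beta}-\psi_{K_0,\beta})(y_i)\big)$ and $\bar W=\int W$.
3. Set $\tilde q=\hat g+(W-\bar W)/8$.
4. Let $q_s=\tilde q$ if $\tilde q\ge0$ everywhere, and let $q_s=1$ otherwise. Return draws from $q_s$.

The master shuffles the draws, whose pooled density is $q=S^{-1}\sum_sq_s$. Each $q_s$ integrates to one because $\int\hat g=\Psi1=1$. For $n$ below a fixed constant we take $q_s=1$.

### 3.5 Stage Two

Stage two samples the posterior $Q(\cdot\mid y)$ of a unit under the prior $Q$. Its average error for a new unit is

$$\mathcal L(Q,g)=\int\|Q(\cdot\mid y)-g(\cdot\mid y)\|_1\,Ag(y)\,\nu(dy), \tag{3.7}$$

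where an undefined posterior counts as the zero measure. We always have $\mathcal L\le2\|Q-g\|_1$, and in both examples $\mathcal L\asymp\|Q-g\|_1$ (Appendix: Theorem 3). In those examples, (3.4) is therefore also the minimax error of the unit-level posteriors. When $S\ge2$, a unit in the sample obtains the same upper bound by using the pool of the other shards.

### 3.6 The Limit of Unbiasedness

Consider additive noise, and let $\mathcal V_K$ be the space of real mean-zero trigonometric polynomials of degree at most $K$. Call a pooled rule *locally unbiased up to frequency $K$* if $\mathbb E_{1+tu}Q=1+tu+o(t)$ as $t\to0$ for every $u\in\mathcal V_K$. At $g=1$, the linear unbiased estimator of these frequencies from one shard has pointwise variance

$$\sigma_K^2=\frac1n\sum_{0<|m|_\infty\le K}|\varphi_m|^{-2}.$$

The largest frequency $K_n$ up to which local unbiasedness is possible does not depend on $S$. It satisfies (Appendix: Theorem 4)

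$$\sigma_{K_n}^2=(2+o(1))\,d\log K_n. \tag{3.8}$$

## 4 Application: The Hierarchical Logit Model

Each unit now performs $T$ tasks. In task $t$ it chooses alternative $j$, out of finitely many, with probability proportional to $\exp(x_{tj}'\beta)$. The covariates are bounded, independent of $\beta$, and independent and identically distributed across tasks. We assume that the law of a task is not the same for all $\beta$.

Let $P_G(z\mid X)$ be the probability of the choice sequence $z$, given covariates $X$ and heterogeneity distribution $G$. We measure prediction error by

$$\mathcal D(Q,G)=\mathbb E_X\sum_z\big(P_Q(z\mid X)-P_G(z\mid X)\big)^2. \tag{4.1}$$

By Pinsker's inequality and the chain rule, $\mathcal D/2$ is a lower bound on the total excess log loss incurred when each choice is predicted from the unit's posterior given its earlier choices.

Let the parameter space be $\mathbb R^d$ and let $T\ge2$. For all $n$ and $S$, every pooled rule satisfies

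$$\sup_G\ \mathbb E\,\mathcal D(Q,G)\ge c/n, \tag{4.2}$$

where $G$ ranges over mixtures of two normals (Appendix: Theorem 5). If the covariates take finitely many values, one shard achieves $C/n$ and the full data achieve $C/N$. The full-data rate then requires $S=O(1)$.

The mixtures behind (4.2) have very small component variances, but smoothness does not remove the difficulty. Let the parameter space be $B$, let $g\in\mathcal G$, and suppose that $A$ has infinite rank, as it must if $g$ is identified. Then there are infinitely many $n$ such that, for all $S$, every pooled rule satisfies

$$\sup_{g\in\mathcal G}\ \mathbb E\,\mathcal D(Q,g)\ge\frac{c}{n\log^Cn}. \tag{4.3}$$

One shard achieves $C\log^dn/n$, and the full data achieve $C\log^dN/N$ (Appendix: Theorem 6).

## 5 Conclusions

Pooling predictive draws avoids matching common parameters across shards, but it obliges each worker to report a probability distribution. In the models studied here, this limits the number of shards however the workers are improved. The limit is a power of $N$ for likelihoods of finite degree. It is a constant for fixed-weight pools in a logit model with finitely many covariate values, $T\ge2$ and unrestricted normal mixtures.

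These are worst-case statements about mixing. They do not cover a regular model with a single normal component, and they do not constrain other ways of combining shards. For example, a master that averages the signed estimators $n^{-1}\sum_i\psi_{K,\beta}(y_i)$, with $K\asymp N^{1/(2\alpha+b)}$, and only then projects onto $\mathcal G$ attains the full-data rate for every $S$.

## 7 Appendix: Theorems

### Theorem 1. *Error of the Proposed Algorithm*

**Claim.** Under (I), if $\kappa$ is small enough, Algorithm $\mathcal A$ satisfies $\sup_\beta\mathbb E|q(\beta)-g(\beta)|^2\le Cr(n,S)^2$ for all $g\in\mathcal G$. In particular, $\mathbb E\|q-g\|_1\le Cr(n,S)$.

*Proof.* Since $r\ge(n\log en)^{-\alpha/b}$, we may assume that $n$ is large. Put $\sigma^2=K^b/n$. Then $\sigma^2\le1$ if $\rho\le1$, and $\sigma^2\le\kappa\Lambda$ otherwise.

**1. Mean and variance.** By (I) and $\|V_K\|_2\le CK^{d/2}$, we have $|\psi_{K,\beta}|\le CK^{a+d}$ and $\mathbb E\psi_{K,\beta}^2\le CK^b$. Write $W=\prod_i(1+\xi_i)$ and $\Delta=(V_K-V_{K_0})*g$. Because $a+d<b$,

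$$|\xi_i|\le\tfrac12,\qquad \mathbb E\xi_i=8\Delta/n,\qquad \mathbb E\xi_i^2\le C\sigma^2/n .$$

Also $\int\Delta=0$ and $\|\Delta\|_\infty^2\le CK^{-\alpha}$. To see the latter, note that either $\Delta=0$, or $K_0^2\ge K$ and $\|\Delta\|_\infty\le CK_0^{-\alpha}$. Hence $\mathbb EW=(1+8\Delta/n)^n=1+8\Delta+O(K^{-\alpha})$, and

$$\mathbb E\tilde q=V_K*g+O(K^{-\alpha})=g+O(K^{-\alpha}). \tag{7.1}$$

For $p\ge2$ and $|x|\le1/2$ we have $(1+x)^p\le1+px+C_px^2$. The partial products $W_i=\prod_{j\le i}(1+\xi_j)$ therefore satisfy

$$\mathbb EW_i(\beta)^p\le C_pe^{C_p\sigma^2}. \tag{7.2}$$

Moreover, $\operatorname{Var}W=(\mathbb EW)^2\{(1+\operatorname{Var}\xi_1/(1+\mathbb E\xi_1)^2)^n-1\}\le C\sigma^2e^{C\sigma^2}$. The same bound holds for $\bar W$ by Jensen's inequality, and $\operatorname{Var}\hat g\le C\sigma^2$. Thus

$$\operatorname{Var}\tilde q(\beta)\le C\sigma^2e^{C\sigma^2}. \tag{7.3}$$

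The constants in (7.2) and (7.3) do not depend on $\kappa$.

**2. Nonnegativity.** We have $\tilde q\ge0$ whenever $\min\hat g\ge1/4$ and $\bar W\le2$.

The trigonometric polynomial $\hat g-\mathbb E\hat g$ is bounded by twice its largest absolute value on a grid of $CK_0^d$ points. At each point, Bernstein's inequality bounds the probability of a deviation of $1/16$ by $2e^{-c\log^2n}$. Since $\mathbb E\hat g\ge3/8$, the probability that $\min\hat g<1/4$ decays faster than any power of $n$.

For $\bar W$, let $d_i$ be the increments of the martingale $\mathbb E[\bar W\mid y_1,\dots,y_i]$. Put $f_i=W_{i-1}(1+8\Delta/n)^{n-i}$. Then $d_i$ is the conditionally centered version of

$$\int f_i\xi_i\,d\beta=\frac8n\,\Psi[(V_K-V_{K_0})*f_i](y_i).$$

Convolution with $V_K-V_{K_0}$ does not increase the $L^2$ norm, so (I) gives

$$\mathbb E[d_i^2\mid\text{past}]\le CK^{2a}n^{-2}\|f_i\|_2^2,\qquad d_i^2\le CK^bn^{-2}\|f_i\|_2^2 .$$

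Burkholder's (1973) inequality states that, for $p\ge2$,

$$\mathbb E\Big|\sum d_i\Big|^p\le C_p\Big\{\mathbb E\Big(\sum\mathbb E[d_i^2\mid\text{past}]\Big)^{p/2}+\sum\mathbb E|d_i|^p\Big\}.$$

Both $K^{2a}/n$ and $K^b/n^2$ are at most $n^{-d/b}\log(en)$. With (7.2) and Jensen's inequality, we obtain

$$\mathbb E|\bar W-\mathbb E\bar W|^p\le C_p\,n\,\big(n^{-d/b}\log en\big)^{p/2}e^{C_p\sigma^2}.$$

Choose $p\ge4$ with $pd/(2b)>6+8\alpha/b$, and then $\kappa$ with $C_p\kappa\le1$, so that $e^{C_p\sigma^2}\le Cn$. Since $\mathbb E\bar W\le3/2$, Markov's inequality gives $\mathbb P(q_s\ne\tilde q)\le Cn^{-4-8\alpha/b}$. By (7.2) and $|\hat g|\le n$, we have $\mathbb E\tilde q(\beta)^4\le Cn^4$. The Cauchy–Schwarz inequality now gives

$$\mathbb E|q_s(\beta)-\tilde q(\beta)|^2\le Cn^{-4\alpha/b}\le Cr^2 .$$

**3. Pooling.** The shards are independent, so (7.1) and (7.3) yield

$$\mathbb E|q(\beta)-g(\beta)|^2\le C\big(K^{-2\alpha}+\sigma^2e^{C\sigma^2}/S+r^2\big).$$

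The first term is $O(r^2)$. If $\rho\le1$, the second is $O(K^b/N)=O(r^2)$. If $\rho>1$ and $\kappa$ is small, it is at most $(e\rho)^{1/2}/S=(e/\rho)^{1/2}n^{-2\alpha/b}$. This is $O(r^2)$ because $\Lambda\le\log(e\rho)$. □

### Theorem 2. *Lower Bound for Every Pool*

**Claim.** Assume (II), and let $\mathcal E=\sup_{g\in\mathcal G}\mathbb E\|Q-g\|_1$.

1. Every rule has $\mathcal E\ge cN^{-\alpha/(2\alpha+b)}$.
2. If $\rho>1$ and $\Lambda_0=\log(e\rho)$, every pooled or self-weighted rule has $\mathcal E\ge c\min\{(n\Lambda_0)^{-\alpha/b},\Lambda_0^{-\alpha/a}\}$.
3. Every pooled rule has $\mathcal E\ge c(n\log en)^{-\alpha/b}$.

Consequently, pooled rules have $\mathcal E\ge cr(n,S)$, and self-weighted rules attain the full-data rate only if $\rho$ is bounded.

*Proof.* We first derive the consequences. If $\Lambda_0\le\log(en)$, the minimum in part 2 has the order of its first term. Otherwise part 3 applies. With part 1 this gives $\mathcal E\ge cr$. In all cases with $\rho>1$, the bound in part 2 is at least $cn^{-\alpha/b}\Lambda_0^{-\alpha/a}$, whose ratio to the full-data rate tends to infinity with $\rho$.

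**1. A family of densities.** We use Assouad's construction (Tsybakov, 2009). Let $1/(2h)$ be an integer. Divide $[1/4,3/4)^d$ into $(2h)^{-d}$ disjoint cubes $I_j$ of side $h$, and let $\chi_j$ be the bump from (II) on $I_j$. Put $\delta=c_1h^\alpha$, with $c_1\le1/2$ so small that

$$g_\omega=1+\delta\sum_j\omega_j\chi_j\in\mathcal G\qquad\text{for all signs }\omega_j=\pm1 .$$

We bound the average risk over $\omega$, so we may condition on the workers' random numbers. Set

$$\gamma=\textstyle\int\chi^2,\qquad U=2^{d+3},\qquad \varepsilon=\gamma\delta/(24U),\qquad x_j=h^{-d}Q(\chi_j),\qquad u_j=h^{-d}Q(I_j).$$

Writing $\operatorname{avg}_j$ for the average over cubes, we have

$$\|Q-g_\omega\|_1\ge2^{-d}\operatorname{avg}_j|\gamma\delta-\omega_jx_j|,\qquad \operatorname{avg}_ju_j\le2^d. \tag{7.4}$$

Fix $j$ and the other signs. Let $g_\pm$ be the two densities with $\omega_j=\pm1$, and let $P_\pm$ be the corresponding laws of one shard. Define the events $F_\pm=\{\pm x_j>\gamma\delta/2,\ u_j\le U\}$. Suppose that, for every such choice,

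$$P_+^S(F_+^c)+P_-^S(F_-^c)\ge1/2. \tag{7.5}$$

By (7.4), at most one cube in eight has $u_j>U$. The event $\omega_jx_j\le\gamma\delta/2$ then has probability at least $1/4-1/8$ on average over $j$ and $\omega$. Hence (7.5) implies $\mathcal E\ge c\delta$.

Below, "take $h\approx h'$" means that we choose an admissible $h\in[h'/2,h']$, and $c_2$ denotes a sufficiently small constant.

**2. Proof of part 1.** Let $\eta=Ag_-/Ag_+-1$. By (II),

$$\mathbb E_+\eta=0,\qquad \mathbb E_+\eta^2\le C\delta^2h^b,\qquad |\eta|\le C\delta h^a .$$

The Kullback–Leibler divergence of $P_-^S$ from $P_+^S$ is at most $CN\delta^2h^b$. For $h\approx c_2N^{-1/(2\alpha+b)}$ this is at most $1/8$. Since $F_+$ and $F_-$ are disjoint, Pinsker's inequality gives (7.5).

**3. A nearly constant likelihood ratio.** Let $\ell=dP_-/dP_+=\prod_i(1+\eta(y_i))$ and $\tau=\min\{(nh^b)^{-1},h^{-a}\}$. We show that, if $\tau$ exceeds a constant, there is a function $\tilde\ell$ with

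$$\mathbb E_+\tilde\ell=1,\qquad |\tilde\ell-1|\le\varepsilon,\qquad \mathbb E_+(\ell-\tilde\ell)^2\le\delta^2e^{-c\tau}. \tag{7.6}$$

Let $k$ be $\ell-1$ clipped to $[-\varepsilon/2,\varepsilon/2]$, and put $\tilde\ell=1+k-\mathbb E_+k$. The first two properties hold. Also,

$$\mathbb E_+(\ell-\tilde\ell)^2=\operatorname{Var}_+(\ell-1-k)\le\mathbb E_+\big[(\ell-1)^21\{|\ell-1|>\varepsilon/2\}\big].$$

Take $t=c'\tau/\delta$, with $c'$ small enough that $t|\eta|\le1/2$. For large $\tau$ we have $t\varepsilon\ge6$. Then $(1+\eta)^{\pm t}\le1\pm t\eta+Ct^2\eta^2$, so

$$\mathbb E_+\ell^{\pm t}\le\exp(Ct^2\delta^2nh^b)\le\exp(Cc'^2\tau).$$

Since $t\ge2+4/\varepsilon$, the function $(x-1)^2x^{-t}$ decreases on $x\ge1+\varepsilon/2$, and $(1-x)^2x^t$ increases on $0<x\le1-\varepsilon/2$. Therefore

$$(\ell-1)^21\{|\ell-1|>\varepsilon/2\}\le\tfrac14\varepsilon^2e^{-t\varepsilon/3}(\ell^t+\ell^{-t}).$$

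Here $t\varepsilon=c'\gamma\tau/(24U)$. Taking expectations proves (7.6) when $c'$ is small.

**4. Proof of part 2.** Take $h\approx c_2\min\{(n\Lambda_0)^{-1/b},\Lambda_0^{-1/a}\}$. Then $\tau\ge c_2^{-a}\Lambda_0$ and $S\delta^2\le\rho$. Let $\tilde P=\tilde\ell P_+$. By (7.6), the divergence of $P_-^S$ from $\tilde P^S$ is at most $2S\delta^2e^{-c\tau}\le1/8$. These two laws therefore differ by at most $1/4$ on every event.

Draw $Y\sim P_+^S$ and mark each shard independently with probability $\varepsilon$. Replace each marked shard by a fresh draw with density $(\tilde\ell-1+\varepsilon)/\varepsilon$ relative to $P_+$. The resulting data $Y'$ have law $\tilde P^S$. Given $Y$, a shard is marked with probability $\varepsilon$. Given $Y'$, it is marked with probability $1-(1-\varepsilon)/\tilde\ell\le2\varepsilon$.

Let $v$ and $v'$ be the contributions of the marked shards to $u_j(Y)$ and $u_j(Y')$. All contributions are nonnegative, so Markov's inequality gives

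$$\mathbb P(Y\in F_+,\,v\ge\gamma\delta/2)+\mathbb P(Y'\in F_-,\,v'\ge\gamma\delta/2)\le6\varepsilon U/(\gamma\delta)=1/4 .$$

The marked contributions to $x_j(Y)$ and $x_j(Y')$ are at most $v$ and $v'$ in absolute value. Thus, if $Y\in F_+$ and $v<\gamma\delta/2$, the sum of $\mu_s(\chi_j)$ over unmarked shards is positive. If $Y'\in F_-$ and $v'<\gamma\delta/2$, the same sum is negative. Both cannot occur, so $\mathbb P(Y\in F_+,Y'\in F_-)\le1/4$. It follows that $P_+^S(F_+^c)+\tilde P^S(F_-^c)\ge3/4$, which gives (7.5). Pooled rules are covered by taking $\mu_s=w_sQ_s$.

**5. Proof of part 3.** Take $h\approx c_2(n\log en)^{-1/b}$. Then $\tau\ge cc_2^{-a}\log(en)$ and $h^{-d}\le(2/c_2)^d(en)^2$. For small $c_2$, (7.6) gives $h^{-d}\mathbb E_+|\ell-\tilde\ell|\le\gamma\delta/2$. Since $|Q_s(\chi_j)|\le Q_s(I_j)\le1$,

$$\mathbb E_+x_j-\mathbb E_-x_j=h^{-d}\sum_sw_s\mathbb E_+[(1-\ell)Q_s(\chi_j)]\le\varepsilon\,\mathbb E_+u_j+\gamma\delta/2 .$$

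By (7.4), the average of $\mathbb E_+u_j$ over $j$ and the other signs is at most $2^{d+1}$. The average of the left side is therefore at most $\gamma\delta$. Hence the average of $\mathbb E_\omega[\omega_jx_j]$ is at most $\gamma\delta/2$, and (7.4) gives $\mathcal E\ge c\delta$. □

### Theorem 3. *Examples and Unit-Level Posteriors*

**Claim.** Both examples of Section 3.1 satisfy (I) and (II). For $g\in\mathcal G$ and any probability measure $Q$ on $B$, we have $\mathcal L(Q,g)\le2\|Q-g\|_1$ in every model, and $\mathcal L(Q,g)\ge c\|Q-g\|_1$ in both examples.

*Proof.* **1. The conditions.** For additive noise, $\nu$ is uniform. Let $\Psi$ divide the $m$th Fourier coefficient by $\varphi_m=\mathbb E\exp(2\pi i\,m\cdot e)$. Parseval's identity and the Cauchy–Schwarz inequality give (I).

Let $\chi$ be a suitably scaled high power of the Laplacian applied to a smooth bump, so that $|\hat\chi(\xi)|\le C|\xi|^a(1+|\xi|)^{-d-1}$. The Fourier coefficients of $A\chi_{x,h}$ are then at most $Ch^{a+d}(1+h|m|)^{-d-1}$ in modulus. Summing them, and their squares, gives (II).

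For willingness to pay, take $\Psi u(x,z)=u(0)+zu'(x)$. Its conditional mean is $u(0)+\int_0^\beta u'=u(\beta)$. The bounds in (I) follow from $\|u'\|_2\le2\pi K\|u\|_2$ and $\|u\|_\infty\le CK^{1/2}\|u\|_2$. Next,

$$Au(x,1)=\frac1{1-x}\int_x^1u,\qquad Au(x,0)=\frac1x\int_0^xu .$$

For a mean-zero bump on an interval of length $h$ in $[1/4,3/4]$, both vanish off that interval and are at most $4h$ in absolute value on it. This gives (II).

**2. The posteriors.** Put $t(y)=Ag(y)/AQ(y)$, with $t=0$ where $AQ=0$. Then

$$\mathcal L=\iint p(y\mid\beta)\,|t(y)Q-g|(d\beta)\,\nu(dy)\le\|Q-g\|_1+\int|Ag-AQ|\,d\nu\le2\|Q-g\|_1 .$$

For any constant $t\ge0$, comparing total masses gives $|t-1|\le\|tQ-g\|_1$, and hence $\|Q-g\|_1\le2\|tQ-g\|_1$. For additive noise $p\ge c$, so the lower bound follows.

For willingness to pay we may assume $\mathcal L\le1/32$. Averaging over purchases at prices below $1/4$, and over refusals at prices above $3/4$, produces constants $t_1,t_0$ with

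$$|t_1Q-g|\big((1/4,1]\big)\le4\mathcal L,\qquad |t_0Q-g|\big([0,3/4]\big)\le4\mathcal L .$$

On the overlap $O$ we have $g(O)\ge1/4$. Hence $t_0Q(O)\ge1/8$ and $|t_1/t_0-1|\le64\mathcal L$. It follows that $\|t_1Q-g\|_1\le C\mathcal L$. □

### Theorem 4. *The Limit of Unbiasedness*

**Claim.** For additive noise, $K_n$ does not depend on $S$, and (3.8) holds as $n\to\infty$.

*Proof.* A pooled rule has the same mean as the one-shard rule $\sum_sw_sQ_s(Y_1)$, so we may take $S=1$.

We have $\sigma_K^2\asymp K^b/n$ and $\sigma_{K+1}^2/\sigma_K^2-1\asymp1/K$. Thus $\sigma_K^2/\log K$ is eventually increasing, with successive ratios tending to one. Unbiasedness up to $K$ implies unbiasedness up to any smaller frequency. It is therefore enough to consider $K$ with $d\log K\le\sigma_K^2\le3d\log K$. Write $\sigma=\sigma_K$ and $M=K^d$. We show that unbiasedness requires $\sigma^2\le(2+o(1))\log M$, and that it is possible for large $n$ if $\sigma^2/\log M$ stays below a constant less than $2$.

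**1. A convex formulation.** Expectations are now taken at $g=1$, where the $y_i$ are uniform. The operator $A$ is invertible on $\mathcal V_K$ and commutes with shifts. Define $\psi\in\mathcal V_K$ by $\langle\psi,Au\rangle=u(0)$ for all $u\in\mathcal V_K$. Its nonzero Fourier coefficients have modulus $|\varphi_m|^{-1}$. Hence $\|\psi\|_2^2=n\sigma^2$ and $\|\psi\|_\infty\le CK^{a+d}=o(n)$. For $v\in\mathcal V_K$ put

$$Z_v(\beta)=n^{-1/2}\sum_iv(y_i-\beta).$$

Draw $\beta$ from $Q$. Differentiating the likelihood shows that local unbiasedness holds exactly when $\beta$ is uniform and $\mathbb E[\sum_iAu(y_i)\mid\beta]=u(\beta)$ for all $u\in\mathcal V_K$. By shift invariance, the second condition is equivalent to $\mathbb E[Z_v(\beta)\mid\beta]=\langle\psi,v\rangle/\sqrt n$ for all $v$.

It suffices to find a rule that satisfies this identity unconditionally. Indeed, apply such a rule to the shifted data $y_i-\vartheta$, with $\vartheta$ uniform, and add $\vartheta$ to its output. The new output $\beta$ is uniform and independent of $(y_i-\beta)_i$, whose law is unchanged.

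The linear functionals $v\mapsto\mathbb EZ_v(\beta)$ obtainable from rules form a convex set $\mathcal C\subset\mathcal V_K$, with support function $H(v)=\mathbb E\max_\beta Z_v(\beta)$. Local unbiasedness is possible exactly when $\psi/\sqrt n\in\mathcal C$.

**2. Necessity.** Let $\|v\|_2=1$. Then $\|v\|_\infty\le CM^{1/2}\le n^{1/2-c}$, and Bernstein's inequality gives

$$\mathbb P(|Z_v(\beta)|>x)\le2\exp\{-x^2/(2+xn^{-c})\}.$$

The supremum of $|Z_v|$ is at most $1+o(1)$ times its maximum on a grid of $\lceil K\log K\rceil^d$ points. A union bound yields, uniformly in $v$,

$$H(v)\le(1+o(1))\sqrt{2\log M},\qquad \big\|\max_\beta Z_v\big\|_{L^p}\le C_p\log n. \tag{7.7}$$

If $\psi/\sqrt n\in\mathcal C$, the choice $v=\psi/\|\psi\|_2$ gives $\sigma\le H(v)$, as required.

**3. Sufficiency.** Choose constants $\theta>1$ and $\epsilon\in(0,1)$ with $\theta^2\sigma^2\le2(1-\epsilon)\log M$. Put

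$$W(\beta)=\prod_i\big(1+\theta\psi(y_i-\beta)/n\big)>0,\qquad \bar W=\textstyle\int W .$$

Direct calculation gives $\mathbb EW(\beta)=1$ and $\mathbb E[W(\beta)Z_v(\beta)]=\theta\langle\psi,v\rangle/\sqrt n$. Integrating over $\beta$,

$$\theta\langle\psi,v\rangle/\sqrt n\le\mathbb E\big[\bar W\max_\beta Z_v\big]. \tag{7.8}$$

We show that $\bar W$ is close to one. Let $W'=W1\{W\le M^{1-\epsilon/2}\}$ and $p=\epsilon/4$. Taylor expansion gives

$$\mathbb EW^{1+p}\le\exp\{(1+o(1))p(1+p)\theta^2\sigma^2/2\}\le M^{p(1-3\epsilon/4)+o(1)}.$$

Hence $\mathbb E(W-W')\le M^{-p(1-\epsilon/2)}\mathbb EW^{1+p}\le M^{-c}$.

Let $\Gamma(\beta)=\langle\psi,\psi(\cdot-\beta)\rangle/\|\psi\|_2^2$. Then

$$\mathbb E[W(\beta)W(\beta')]\le e^{\theta^2\sigma^2|\Gamma(\beta-\beta')|},\qquad \int\Gamma^2=\frac{\sum|\varphi_m|^{-4}}{(\sum|\varphi_m|^{-2})^2}\le\frac CM,$$

where the sums run over $0<|m|_\infty\le K$. The pairs with $|\Gamma(\beta-\beta')|>M^{-\epsilon/8}$ have measure at most $CM^{-1+\epsilon/4}$. On these pairs $\mathbb E[W'(\beta)W'(\beta')]\le M^{1-\epsilon/2}$, and on all others it is at most $1+M^{-c}$.

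Therefore $\mathbb E(\int W')^2\le1+CM^{-c}$, and so $\mathbb E|\bar W-1|\le CM^{-c}$. Also $\mathbb E\bar W^2\le M^2$. By interpolation, $\|\bar W-1\|_{L^{p'}}\le CM^{-c}$ for some fixed $p'>1$.

Hölder's inequality, (7.7) and (7.8) now give $\theta\langle\psi,v\rangle/\sqrt n\le H(v)+o(1)$, uniformly over unit vectors $v$.

Finally, $\max Z_v\ge Z_v(0)^+$, because $Z_v$ integrates to zero. The variable $Z_v(0)$ has mean zero, variance one and fourth moment at most $4$, so $H(v)\ge1/4$. Since $\theta>1$, we conclude that $\langle\psi,v\rangle/\sqrt n\le H(v)-c$ for all unit $v$. Thus $\psi/\sqrt n$ is interior to the closure of the convex set $\mathcal C$, and so belongs to $\mathcal C$. □

### Theorem 5. *Logit Model with Mixtures of Normals*

**Claim.** In the model of Section 4, with parameter space $\mathbb R^d$ and $T\ge2$, every pooled rule satisfies (4.2). If the covariates take finitely many values, some one-shard rule has $\mathbb E\,\mathcal D(Q,G)\le C/n$ for every $G$.

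*Proof.* Choose points $\beta_0,\beta_1$ and a bounded function $\phi$ of one task such that $m(\beta)=\mathbb E[\phi\mid\beta]$ has $m(\beta_0)=0$ and $m(\beta_1)=1$. The product of the values of $\phi$ on the first two tasks has conditional mean $v=m^2\ge0$. The Cauchy–Schwarz inequality therefore gives $|Q(v)-G(v)|^2\le C\mathcal D(Q,G)$.

Let $G_t$ put mass $1-t$ at $\beta_0$ and mass $t$ at $\beta_1$, so that $G_t(v)=t$. The likelihood ratio of one shard under $G_t$, relative to $G_0$, is $\ell_t=\prod_i(1+t\eta_i)$ with $-1\le\eta_i\le C$. Take $t=1/(4\sqrt n)$. Then $(1+t\eta_i)^2\le(1+2t\eta_i)(1+Ct^2)$, so $\ell_t^2\le C\ell_{2t}$.

Put $f(u)=\mathbb E_{G_u}Q(v)=\sum_sw_s\mathbb E_{G_0}[Q_s(v)\ell_u]$. Because $Q_s(v)\ge0$, the Cauchy–Schwarz inequality gives

$$f(t)^2\le Cf(0)f(2t).$$

Let $\epsilon$ be the largest value of $|f(u)-u|$ over $u\in\{0,t,2t\}$. Either $\epsilon>t/2$, or $t^2/4\le C\epsilon\cdot5t/2$. In both cases $\epsilon\ge c/\sqrt n$.

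Now replace the two atoms by normal distributions whose covariances tend to zero. The law of a shard converges in total variation, and $v$ is bounded and continuous, so the bias of $Q(v)$ converges. This proves (4.2).

If the covariates take finitely many values, so does $y$. The empirical distribution of $y$ in one shard has expected squared Euclidean error at most $1/n$. Choose $Q$ whose implied law of $y$ is nearest to the empirical distribution, up to $n^{-1/2}$. The triangle inequality gives $\mathbb E\,\mathcal D\le C/n$. □

### Theorem 6. *Logit Model with Smooth Heterogeneity*

**Claim.** In the model of Section 4, with parameter space $B$, some one-shard rule has $\sup_{\mathcal G}\mathbb E\,\mathcal D\le C\log^dn/n$ for $n\ge2$. If $A$ has infinite rank, there are infinitely many $n$ for which (4.3) holds for all $S$ and all pooled rules.

*Proof.* Choice probabilities are bounded below on $B$, so $\mathcal D(Q,g)\asymp\|AQ-Ag\|^2_{L^2(\nu)}$. The functions $p(y\mid\cdot)$ are holomorphic and uniformly bounded in a fixed complex neighborhood of $B$. Truncating their Chebyshev expansions at degree $D$ in each coordinate therefore has uniform error at most $Ce^{-cD}$.

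**1. Upper bound.** Take $D=\lceil C\log n\rceil$. Every $Ag$ is within $C/n$ of a fixed subspace of $L^2(\nu)$ of dimension at most $(D+1)^d$. Estimate the coefficients of $Ag$ in an orthonormal basis of this subspace by sample means. Their total variance is at most $2(D+1)^d/n$. Projecting onto the compact convex set $A\mathcal G$ gives a rule with the stated error.

**2. A small test function.** Let $\mathcal H$ be the Sobolev space of mean-zero periodic functions of integer order $k>\alpha+d/2$. It embeds in $C^\alpha$. The map $A:\mathcal H\to L^2(\nu)$ is compact and has infinite rank, so it has arbitrarily small singular values $\lambda>0$. For such a value, choose unit vectors $f\in\mathcal H$ and $\zeta\in L^2(\nu)$ with

$$Af=\lambda\zeta,\qquad \langle\zeta,Au\rangle=\lambda\langle f,u\rangle_{\mathcal H}\quad\text{for all }u\in\mathcal H .$$

Put $v(\beta)=\mathbb E[\zeta(y)\mid\beta]$. Then $\int v=\lambda^{-1}\int Af\,d\nu=0$ and $\int vf=\lambda$. For every smooth periodic density $u$ we have $|\int vu|\le\lambda\|u-1\|_{\mathcal H}$.

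There is a polynomial $P$ of coordinate degree $D\le C\log(1/\lambda)$ with $\|v-P\|_\infty\le\lambda$ on $B$. Markov's polynomial inequality gives $\|\nabla P\|_\infty\le CD^2\|P\|_\infty$. Hence $P$ has constant sign, and modulus at least $\|P\|_\infty/2$, on a subcube of side $c/D^2$. Take a smooth density $u$ supported inside that subcube, with $\|u-1\|_{\mathcal H}\le CD^{2k+d}$. We obtain $\|P\|_\infty/2-\lambda\le C\lambda D^{2k+d}$, and therefore

$$\|v\|_\infty\le C\lambda\log^{2k+d}(1/\lambda).$$

**3. Lower bound.** For a small constant $c_1$, the densities $g_\pm=1\pm c_1f$ lie in $\mathcal G$, and $\int v(g_+-g_-)=2c_1\lambda$. Let $P_\pm$ be the corresponding laws of one shard. Since each $Q_s$ is a probability measure, Pinsker's inequality gives, for every $S$,

$$\|\mathbb E_+Q-\mathbb E_-Q\|_1\le\|P_+-P_-\|_1\le C\lambda\sqrt n .$$

Thus $|\mathbb E_+Q(v)-\mathbb E_-Q(v)|\le C\lambda^2\sqrt n\log^{2k+d}(1/\lambda)$. This is at most $c_1\lambda$ when

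$$n=\big\lfloor c\lambda^{-2}\log^{-(4k+2d)}(1/\lambda)\big\rfloor .$$

Under one of $g_\pm$, the variable $Q(v)-\int vg=\langle\zeta,AQ-Ag\rangle$ then has mean at least $c_1\lambda/2$ in absolute value. For that density,

$$\mathbb E\,\mathcal D(Q,g)\ge c\lambda^2\ge\frac{c}{n\log^{4k+2d}n}.$$

Letting $\lambda$ run through the small singular values gives infinitely many such $n$. □
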